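# Identification horizons in inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy-regularized agent who works to a deadline can reveal her reward up to a constant (Kim et al., 2021; Cao et al., 2021). We ask how distant the deadline must be, and how this depends on the discount factor $\gamma$. In a deterministic problem, let $\tau$ be the first time at which every state can be occupied. No horizon shorter than $\tau$ is sufficient. We show that the worst-case number of further steps required is exactly one, unless $\gamma$ is an algebraic integer. In that case it is exactly $\lceil\log 2/\log H\rceil$, where $H$ is the largest modulus of a conjugate of $\gamma$. Stable recovery has a different threshold: an error bound independent of the number of states holds precisely from horizon $2\tau$ onwards. For stochastic problems, with a linear analogue of $\tau$, the required horizon is $\tau$ or $\tau+1$ for all but finitely many $\gamma$, and its worst case is $2\tau$ for every $\gamma$.

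## 1 Introduction

The behavior of an agent who plans over an infinite horizon does not determine her reward, since rewards can be moved between the present and the future without changing any decision (Ng et al., 1999). A deadline can remove this freedom. Kim et al. (2021) and Cao et al. (2021) showed that episodes of a fixed finite length can determine a time-homogeneous reward up to an additive constant.

Anyone collecting such episodes has to choose their length. Cao et al. use two conditions: the agent should be able to reach every state at the last decision (*full access*), and her discounted occupation vectors should have full rank (*full action-rank*). The first concerns only the transition graph, while the second involves the discount factor $\gamma$. This suggests a question: once the agent can be anywhere, how much longer must we wait before she reveals her reward, and what part does $\gamma$ play?

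In this paper we find the exact worst-case delay for deterministic problems, for every $\gamma\in(0,1]$ (Theorem 2). It is governed by the arithmetic of $\gamma$, rather than its size. One step is enough for every rational $\gamma<1$, however close to $1$. Two steps may be needed for $\gamma=(\sqrt5-1)/2$. For each $\gamma<1$ the delay is bounded independently of the environment, yet every interval contains discount factors with arbitrarily long delays. For algebraic integers in $(0,1)$, a bound on the delay linear in the degree is the same statement as the Schinzel–Zassenhaus conjecture for those numbers, which was proved by Dimitrov (2019).

Such sensitivity suggests that early identification may be fragile. We show that, until twice the access time, the inverse problem can be exponentially ill conditioned in the number of states. From then on, its conditioning is bounded independently of that number (Theorem 3). We also characterize the stochastic problems which are identifiable at some horizon, and determine their generic and worst-case horizons (Theorems 1 and 4).

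## 2 Background on finite-horizon reinforcement learning

**The environment.** A Markov decision process (MDP) has a finite state space $\mathcal S$ with $N\ge2$ elements, a finite action space $\mathcal A$, a transition kernel $\mathcal T$ and a fixed initial state $s_0$. We write
$$\mathcal T\phi(s,a)=\sum_{s'}\mathcal T(s'|s,a)\phi(s').$$
A policy $\pi$ is a sequence of randomized feedback rules $\pi_t(a|s)$. The law of $S_t$ under $\pi$ is a row vector $\mu_t^\pi$. Let $R_t$ be the set of states with positive probability at time $t$ under some policy, or equivalently under the uniform policy.

**The regularized agent.** Fix a discount factor $\gamma\in(0,1]$, a temperature $\lambda>0$ and a terminal reward $g$. Given a horizon $T\geq 1$ and a reward $f:\mathcal S\times\mathcal A\to\mathbb R$, the agent maximizes
$$\mathbb E^\pi\Big[\sum_{t<T}\gamma^t\big(f(S_t,A_t)-\lambda\log\pi_t(A_t|S_t)\big)+\gamma^Tg(S_T)\Big].$$
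Her value functions and optimal policy satisfy $V_T^f=g$ and
$$Q_t^f=f+\gamma\mathcal TV_{t+1}^f,\qquad V_t^f(s)=\lambda\log\sum_ae^{Q_t^f(s,a)/\lambda},\qquad\lambda\log\pi_t^f(a|s)=Q_t^f(s,a)-V_t^f(s);\tag{1}$$
see Cao et al. (2021, Section 4).

## 3 Analysis of the identification horizon

Suppose everything except $f$ is known. Repeated episodes reveal $\pi_t^f(\cdot|s)$ exactly for $t<T$ and $s\in R_t$. We therefore compare rewards using
$$d_T(f,f')=\max_{t<T,\ s\in R_t,\ a\in\mathcal A}\lambda\big|\log\pi_t^f(a|s)-\log\pi_t^{f'}(a|s)\big|.$$

**Definition 1.** A horizon $T$ *identifies the reward* if $d_T(f,f')=0$ implies that $f'-f$ is constant. The *identification horizon* $T_*$ is the least such $T$, or $\infty$ if there is none.

**Further literature.** For deterministic problems, Kim et al. (2021) show that twice a covering time of the state–action graph is a sufficient horizon. The deterministic case of the bound $T_*\le2\tau$ below is essentially theirs. Cao et al. (2021, Theorem 4) give a rank criterion for stochastic problems under full access. Their Corollaries 1 and 2 give the sufficient horizon $d+RR'$ for deterministic problems and for problems with sufficiently rich actions. Here $d$ bounds the distances from $s_0$, and $R,R'$ are coprime lengths of cycles through $s_0$.

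Shehab et al. (2024) develop linear-algebraic tests of identifiability at a given horizon, and Rolland et al. (2022) give rank conditions for several infinite-horizon agents. Lemma 1 below is a form of the known shaping characterization; see also Schlaginhaufen and Kamgarpour (2026, Appendix B). We are not aware of earlier work on how $T_*$ depends on $\gamma$, or on the least horizon giving stable recovery.

### 3.1 Invisible rewards

**Lemma 1.** *For any rewards $f$ and $h$, the following are equivalent.*

1. *$d_T(f,f+h)=0$.*
2. *There are functions $W_t:R_t\to\mathbb R$, with $W_T=0$, such that*
$$W_t(s)=h(s,a)+\gamma\mathcal TW_{t+1}(s,a)\qquad(t<T,\ s\in R_t,\ a\in\mathcal A).\tag{2}$$
3. *The expected return $\mathbb E^\pi\sum_{t<T}\gamma^th(S_t,A_t)$ does not depend on $\pi$.*

*Proof.* Given the first statement, (1) shows that $W_t=V_t^{f+h}-V_t^f$ satisfies (2). Given (2), backward induction shows that replacing $f$ by $f+h$ adds $W_t(s)$ to both $Q_t(s,a)$ and $V_t(s)$ for $s\in R_t$, so the policies agree there. Also, (2) telescopes to give expected return $W_0(s_0)$ under every policy.

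Finally, assume the third statement, and suppose $W_{t+1},\dots,W_T$ have been constructed. The expected return equals
$$\mathbb E^\pi\sum_{n<t}\gamma^nh(S_n,A_n)+\gamma^t\,\mathbb E^\pi\big[(h+\gamma\mathcal TW_{t+1})(S_t,A_t)\big].$$
Take $\pi$ uniform before time $t$, and vary $\pi_t(\cdot|s)$ at one state $s\in R_t$. This shows that $(h+\gamma\mathcal TW_{t+1})(s,a)$ does not depend on $a$, and we call it $W_t(s)$. ∎

We call such an $h$ *invisible at horizon $T$*. Thus $T$ identifies the reward exactly when only constants are invisible. This property does not involve $f$, $g$ or $\lambda$. If $R_{T-1}=\mathcal S$, an invisible reward equals $W_{T-1}$, and so depends only on the state.

### 3.2 The access time

**Definition 2.** Let $L_t$ be the linear span of the laws $\mu_t^\pi$ over all policies. The *access time* is $\tau=\inf\{t:L_t=\mathbb R^{\mathcal S}\}$.

The access time is at least $1$ and does not depend on $\gamma$. In a deterministic MDP it is the first $t$ with $R_t=\mathcal S$.

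We have $L_{t+1}=\Phi(L_t)$, where $\Phi(L)$ is the span of the images of $L$ under the transition matrices of all feedback rules. The map $\Phi$ preserves inclusions, so $\Phi(L_{\tau-1})=\mathbb R^{\mathcal S}$ implies $\Phi(\mathbb R^{\mathcal S})=\mathbb R^{\mathcal S}$. Consequently, for every $t\ge\tau$,
$$R_t=\mathcal S,\qquad\text{and if }\mu_t^\pi\phi=c\text{ for all }\pi,\text{ then }\phi\equiv c.\tag{3}$$

**Theorem 1.** *For every MDP and every $\gamma\in(0,1]$:*

1. *$\tau\le T_*\le2\tau$. In particular, some horizon identifies the reward if and only if $\tau<\infty$.*
2. *Every horizon $T\ge T_*$ identifies the reward.*

*If $\tau<\infty$, then $T_*\le\tau+1$ for all but at most $N\tau$ values of $\gamma$.*

*Proof.* Let $T<\tau$, and choose $\phi\ne0$ with $\mu_T^\pi\phi=0$ for all $\pi$. This $\phi$ is not constant. The reward $h=\phi-\gamma\mathcal T\phi$ has expected return $\phi(s_0)$, so it is invisible. If $h$ is a constant $c$, evaluating at the extrema of $\phi$ gives
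$$(1-\gamma)\max\phi\le c\le(1-\gamma)\min\phi,$$
so $\gamma=1$ and $c=0$. Then $\phi(S_t)$ is a martingale under every policy, and $\phi$ itself is invisible. In either case a nonconstant invisible reward exists, so $T_*\ge\tau$.

Next let $h$ be invisible at horizon $2\tau$. By (3), $h$ is a state reward $u$, and (2) holds at all states for $t\ge\tau$. Hence $w=W_\tau$ gives the expected $\tau$-step return from each state, under every policy. Splitting the episode in half gives
$$W_0(s_0)=w(s_0)+\gamma^\tau\mu_\tau^\pi w,$$
so $w$ is a constant $c$ by (3). Computing the $(\tau+1)$-step return from $s_0$ in two ways gives
$$u(s_0)+\gamma c=c+\gamma^\tau\mu_\tau^\pi u.$$
By (3), $u$ is constant. Thus $T_*\le2\tau$.

For the second statement, suppose $T$ identifies the reward, so that $T\ge\tau$. A reward invisible at horizon $T+1$ is then a state reward $u=W_T$. The functions $W_t-u$, for $t\le T$, satisfy (2) at horizon $T$ for the reward $\gamma\mathcal Tu$. Hence $\mathcal Tu$ is constant, so $\mu_T^\pi u$ does not depend on $\pi$, and $u$ is constant.

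Finally, choose $N$ policies whose laws at time $\tau$ are linearly independent. Let $O(\gamma)$ be the matrix with the corresponding rows $\sum_{t\le\tau}\gamma^t\mu_t^\pi$. Its determinant is a polynomial of degree exactly $N\tau$. A reward invisible at horizon $\tau+1$ is a state reward $u$, and after subtracting a constant it satisfies $O(\gamma)u=0$. Away from the roots of the determinant, this forces $u=0$. ∎

**Remark 1.** In the terminology of Cao et al., full access at horizon $T$ means $R_{T-1}=\mathcal S$. Full action-rank, with feedback rules taken as actions, means that the vectors $\sum_{t<T}\gamma^t\mu_t^\pi$ span $\mathbb R^{\mathcal S}$. Their Theorem 4 says that, given the first property, identification is equivalent to the second.

## 4 Deterministic problems

The exceptional discount factors in Theorem 1 depend on the MDP, so that result gives nothing better than $2\tau$ for a prescribed $\gamma$. We now fix $\gamma$ and let the deterministic MDP vary.

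Recall that an *algebraic integer* is a root of a monic polynomial with integer coefficients. Its *house* $H(\gamma)$ is the largest modulus of a root of its minimal polynomial. If $\gamma\in(0,1)$ then $H(\gamma)>1$, because the product of these roots is a nonzero integer.

**Definition 3.** The *delay* of a discount factor $\gamma\in(0,1]$ is
$$\delta(\gamma)=\begin{cases}1,&\gamma\text{ is not an algebraic integer},\\[2pt] \big\lceil\log2/\log H(\gamma)\big\rceil,&\gamma<1\text{ is an algebraic integer},\\[2pt] \infty,&\gamma=1.\end{cases}$$

We shall prove that $\delta(\gamma)$ is the supremum of $T_*-\tau$. We first establish three lemmas.

A *move* is a state–action pair, and a *walk* is a sequence $\eta=(e_0,\dots,e_{k-1})$ of consecutive moves. Its return is $J(\eta)=\sum_{t<k}\gamma^th(e_t)$. By Lemma 1, $h$ is invisible exactly when all walks of length $T$ from $s_0$ have the same return.

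### 4.1 An upper bound on the delay

Invisibility is an algebraic condition, so we are free to change how the size of $\gamma$ is measured. If $\gamma$ is made large, we can sum rewards over the infinite past and apply a maximum principle. By an *absolute value* on a field we mean a multiplicative, positive definite function satisfying the triangle inequality.

**Lemma 2.** *Let $j\ge1$, and suppose $\mathbb Q(\gamma)$ has an absolute value with $|\gamma|_*^j\ge2$. Then, in every deterministic MDP with $\tau<\infty$, the horizon $T=\tau+j$ identifies the reward.*

*Proof.* The invisible rewards solve a homogeneous linear system over $\mathbb Q(\gamma)$. It is therefore enough to show that every solution $h$ with values in $\mathbb Q(\gamma)$ is constant. We work in the completion of this field under $|\cdot|_*$.

A *history* is a left-infinite walk $\omega=(\dots,e_{-2},e_{-1})$. Put
$$F(\omega)=\sum_{i\ge1}\gamma^{-i}h(e_{-i}).$$
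The series converges uniformly. Appending a walk $\eta$ of length $k$ gives
$$F(\omega\eta)=\gamma^{-k}\big(F(\omega)+J(\eta)\big).\tag{4}$$

As $R_\tau=\mathcal S$, there is a closed walk of length $\tau$ at $s_0$. Repeat it in both directions, and let $\xi_n$ be the resulting history up to time $n\in\mathbb Z$. Thus $\xi_0$ ends at $s_0$, and $\xi_{n+\tau}=\xi_n$.

By (4), $F(\xi_0\eta)$ is the same for all walks $\eta$ of length $T$ from $s_0$. Adding a constant $c$ to $h$ adds $c/(\gamma-1)$ to $F$, so we may assume this common value is zero. In particular, $F(\xi_T)=0$.

Write an arbitrary history as $\omega=\omega^-\eta$, where $\eta$ consists of its last $j$ moves. Choose a walk $\zeta$ of length $\tau$ from $s_0$ to the start of $\eta$. Since $F(\xi_0\zeta\eta)=0$, equation (4) gives
$$F(\omega)=\gamma^{-j}\big(F(\omega^-)-F(\xi_0\zeta)\big).\tag{5}$$

The histories form a compact set in the product topology, so $|F|_*$ attains a maximum $M$. If $\omega$ is a maximizer, (5) gives
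$$M\le\tfrac12\big(|F(\omega^-)|_*+|F(\xi_0\zeta)|_*\big).$$
Hence $\omega^-$ and $\xi_0\zeta$ are both maximizers. We conclude that deleting the last $j$ moves preserves maximizers, and that some maximizer has the form $\xi_0\zeta$ with $\zeta$ of length $\tau$.

Delete the last $(2\tau-1)j\ge\tau$ moves of this maximizer. What remains is
$$\xi_{\tau-(2\tau-1)j}=\xi_{T-2\tau j}=\xi_T.$$
Therefore $M=|F(\xi_T)|_*=0$. Every move $e$ can be appended to some history $\omega$, and so $h(e)=\gamma F(\omega e)-F(\omega)=0$. ∎

### 4.2 Constructing invisible rewards

We describe a deterministic MDP by listing the successors of each state. The action set is taken large enough to realize these lists, with duplicate actions where needed.

A *word* is a finite real sequence, indexed from $0$. Given $j$, its *window at $t$* is $(w_t,\dots,w_{t+j-1})$. For $b\in\mathbb R^j$, put $b^+=(b_1,\dots,b_{j-1},0)$.

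**Lemma 3.** *Let $1\le j<\tau$. Let $\mathcal B\subset\mathbb R^j$ be finite, closed under $b\mapsto b^+$, and contain a nonzero element. Suppose that for each $b\in\mathcal B$ we have a word $w^b$ of length $\tau+j$ which begins with $j$ zeros, ends with $b$, and has all its windows in $\mathcal B$.*

*Then there is a strongly connected deterministic MDP with $\tau|\mathcal B|$ states and access time $\tau$, and a nonconstant state reward $u$, such that the rewards along each walk of length $\tau+j$ from $s_0$ form one of the words $w^b$. The values of $u$ are the first entries of the elements of $\mathcal B$.*

*Proof.* Each state will carry a label $\ell(s)\in\mathcal B$, which announces the next $j$ rewards. For each $b\in\mathcal B$, take a state $[b]$ with label $b$. For $1\le t<\tau$, take also a state $(b,t)$, labelled by the window of $w^b$ at $t$. Let $s_0=[0]$, and allow the following transitions:

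- from $s_0$ to every state $(b,1)$;
- from $(b,t)$ to $(b,t+1)$, for $t<\tau-1$;
- from $(b,\tau-1)$ to every state with label $b$;
- from $[b]$ to $[b^+]$, for $b\ne0$.

Every state is reachable at time $\tau$, while the states $[b]$ with $b\neq0$ are not reachable earlier. Every state leads to some $[b]$, and from there to $s_0$. This gives the access time and strong connectivity.

Set $u(s)=\ell_0(s)$. Every transition $s\to s'$ satisfies
$$\ell_i(s')=\ell_{i+1}(s)\qquad(0\le i<j-1).\tag{6}$$
If a walk first moves to $(b,1)$, its labels at times $0,\dots,\tau$ are the successive windows of $w^b$. The last of these is $b$, so by (6) the rewards at times $\tau,\dots,\tau+j-1$ are the entries of $b$. The reward sequence is therefore $w^b$.

Finally, $u(s_0)=0$, and repeatedly shifting a nonzero element of $\mathcal B$ produces one with a nonzero first entry. So $u$ is not constant. ∎

To make all these words have zero return, we need a finite alphabet in which any final block can be cancelled by earlier letters. We solve this problem over the reals in all conjugates at once, and round to a lattice. Building a finite graph from lattice points in this way is in the spirit of Lind (1984). The standard number-theoretic facts used here and below can be found in Neukirch (1999, Chapters I and II).

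**Lemma 4.** *Let $\gamma\in(0,1]$ be an algebraic integer, and let $j\geq1$ satisfy $H(\gamma)^j<2$. For every sufficiently large $\tau$, there is a finite set $U\subset\mathbb Z[\gamma]$, containing $0$ and $1$, such that each $b\in U^j$ admits $w_j,\dots,w_{\tau-1}\in U$ with*
$$\sum_{t=j}^{\tau-1}\gamma^tw_t+\sum_{i<j}\gamma^{\tau+i}b_i=0.\tag{7}$$

*Proof.* Let $\sigma$ range over the real embeddings of $\mathbb Q(\gamma)$ and one of each conjugate pair of complex embeddings. These embed the field in an algebra $E=\mathbb R^{r_1}\times\mathbb C^{r_2}$, which we give the maximum norm. Since $\gamma$ is an algebraic integer, $\mathbb Z[\gamma]$ is a full lattice in $E$. In particular, every point of $E$ is within some fixed distance $C$ of it.

Put $r_\sigma=|\sigma(\gamma)|$ and
$$\theta_\sigma=\frac{\sum_{i<j}r_\sigma^{\tau+i}}{\sum_{t=j}^{\tau-1}r_\sigma^t}.$$
As $\tau\to\infty$, this tends to $0$ if $r_\sigma\le1$, and to $r_\sigma^j-1<1$ otherwise. Fix any $\tau$ large enough that $\theta=\max_\sigma\theta_\sigma<1$. Set
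$$C'=C\sum_{k<\tau}H(\gamma)^k,\qquad\rho=\max\{1,C'/(1-\theta)\},\qquad U=\{x\in\mathbb Z[\gamma]:\|x\|\le\rho\}.$$

Given $b\in U^j$, let $y=-\sum_{i<j}\gamma^{\tau+i}b_i$. For $j\le t<\tau$, define $x_t\in E$ by
$$(x_t)_\sigma=\frac{\sigma(y)\,\big(r_\sigma/\sigma(\gamma)\big)^t}{\sum_{n=j}^{\tau-1}r_\sigma^n}.$$
Then $\sum_t\gamma^tx_t=y$ and $\|x_t\|\le\theta\rho$.

For $t>j$, choose a lattice point $w_t$ within $C$ of $x_t$. Then put
$$w_j=-\sum_{i<j}\gamma^{\tau+i-j}b_i-\sum_{t>j}\gamma^{t-j}w_t.$$
All exponents are nonnegative, so $w_j\in\mathbb Z[\gamma]$, and (7) holds. Moreover,
$$w_j-x_j=\sum_{t>j}\gamma^{t-j}(x_t-w_t).$$
Thus $\|w_t\|\le\theta\rho+C'\le\rho$ for every $t$, as required. ∎

### 4.3 The exact delay

**Theorem 2.** *Let $\gamma\in(0,1]$. Every deterministic MDP with finite access time satisfies*
$$\tau\le T_*\le\tau+\delta(\gamma).$$
*Conversely, for every integer $0\le j<\delta(\gamma)$ and every sufficiently large $\tau$, some strongly connected deterministic MDP has access time $\tau$ and $T_*>\tau+j$. Hence the supremum of $T_*-\tau$ over deterministic MDPs with finite access time is exactly $\delta(\gamma)$.*

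*Proof.* The lower bound is in Theorem 1. For the upper bound, we take $\gamma<1$ and supply the absolute value required by Lemma 2.

- If $\gamma$ is transcendental, take $|P(\gamma)/Q(\gamma)|_*=2^{\deg P-\deg Q}$.
- If $\gamma$ is algebraic but not an algebraic integer, then $|\gamma|_*>1$ for some extension of a $p$-adic absolute value. Positive powers of a non-Archimedean absolute value are again absolute values, so we can arrange $|\gamma|_*\ge2$.
- If $\gamma$ is an algebraic integer, take $|x|_*=|\sigma(x)|$, where $|\sigma(\gamma)|=H(\gamma)$.

For the converse with $j=0$, take states $0,\dots,\tau$ with $s_0=0$. Allow every state to move to $0$, and each $i<\tau$ to move to $i+1$. The access time is $\tau$. The reward at state $\tau$ is never collected within horizon $\tau$, so $T_*>\tau$.

If $1\le j<\delta(\gamma)$, then $\gamma$ is an algebraic integer with $H(\gamma)^j<2$. Take $U$ from Lemma 4. Apply Lemma 3 with $\mathcal B=U^j$ and
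$$w^b=(0,\dots,0,w_j,\dots,w_{\tau-1},b).$$
By (7), the resulting nonconstant reward is invisible at horizon $\tau+j$. Theorem 1(2) gives $T_*>\tau+j$. ∎

**Corollary 1.** *For every rational $\gamma\in(0,1)$, every deterministic MDP with $\tau<\infty$ has $T_*\in\{\tau,\tau+1\}$. More generally, full access implies full action-rank for all deterministic MDPs and horizons, except when $\gamma$ is an algebraic integer whose conjugates all have modulus less than $2$. For each such $\gamma$ the implication fails.*

*Proof.* Full access at horizon $T$ means $T\ge\tau+1$. By Remark 1 and Theorems 1 and 2, the implication holds exactly when $\delta(\gamma)=1$. ∎

To bound the delay in terms of the degree, we use Dimitrov (2019, Theorem 1): a monic irreducible integer polynomial of degree $d>1$ which is not cyclotomic has a root of modulus at least $2^{1/(4d)}$.

**Corollary 2.** *If $\gamma\in(0,1)$ is algebraic of degree $d$, then $\delta(\gamma)\le4d$. There are such $\gamma$ of arbitrarily large degree with $\delta(\gamma)\ge0.72\,d$. The function $\delta$ is unbounded on every open subinterval of $(0,1)$.*

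*Proof.* The first statement follows from Dimitrov's bound. For the others, note that $H(x^q)=H(x)^q$ for a positive algebraic integer $x$ and rational $q>0$.

Let $\varphi=(1+\sqrt5)/2$. The algebraic integer $\varphi^{-1/k}$ has degree at most $2k$ and house $\varphi^{1/k}$. Its delay is at least $k\log2/\log\varphi>1.44k$. By the first statement, these degrees are unbounded.

Finally, let $x_n$ be the root of $x^n+2x-1$ in $(0,1)$, for $n\geq2$. Then $x_n\to1/2$. A root with $|z|\ge1$ satisfies $|z|^n\le3|z|$, so $H(x_n)\to1$. For each rational $q>0$, we thus have $x_n^q\to2^{-q}$ and $\delta(x_n^q)\to\infty$. The limits $2^{-q}$ are dense in $(0,1)$. ∎

**Remark 2.** Corollary 1 roughly halves the sufficient horizon of Kim et al. The gain over $d+RR'$ can be larger. Consider the path $0\to1\to\dots\to p-1$, with $s_0=0$, whose last state can move to any state. Here $\tau=p$, while every cycle through $s_0$ has length at least $p$, so $d+RR'>p^2$.

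## 5 Stability of the recovered reward

When policies are estimated, we need small values of $d_T$ to imply small errors in the reward. The threshold for this property is the same for all discount factors.

**Theorem 3.** *Let $\gamma\in(0,1]$.*

1. *In every deterministic MDP, for $T\ge2\tau$ and all rewards $f,f'$,*
$$\min_{c\in\mathbb R}\|f'-f-c\|_\infty\le(2T+1)\gamma^{-T}d_T(f,f').$$
2. *Let $\tau<T<2\tau$ and $n\ge1$. There is a strongly connected deterministic MDP with access time $\tau$ and at most $\tau2^\tau n$ states, and a reward $u$, such that*
$$\min_{c\in\mathbb R}\|u-c\|_\infty=1,\qquad d_T(0,u)\le2\gamma^{n-\tau}.$$
*If $\gamma=1$, we can take $d_T(0,u)=0$.*

*Proof.* For the first statement, write $h=f'-f$, $\varepsilon=d_T(f,f')$, $W_t=V_t^{f'}-V_t^f$ and $k=T-\tau\ge\tau$. By (1), equation (2) holds with error at most $\varepsilon$. Summing, a walk of length $m$ from $s\in R_{T-m}$ has return within $m\varepsilon$ of $W_{T-m}(s)$. This applies to every $s$ when $m\le k$, and to $s_0$ when $m=T$.

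Any walk $\eta$ of length $k$ can be preceded by a walk $\zeta$ of length $\tau$ from $s_0$. Since $\gamma^\tau J(\eta)=J(\zeta\eta)-J(\zeta)$, all such returns $J(\eta)$ lie within $\gamma^{-\tau}(T+\tau)\varepsilon$ of a single constant.

As $R_k=\mathcal S$, every move is the last move $e_k$ of a walk $(e_0,\dots,e_k)$ from $s_0$. We have
$$\gamma^kh(e_k)=h(e_0)+\gamma J(e_1,\dots,e_k)-J(e_0,\dots,e_{k-1}).$$
The three terms lie within $\varepsilon$, $\gamma^{1-\tau}(T+\tau)\varepsilon$ and $k\varepsilon$ of constants independent of the walk. These errors total at most $\gamma^{-\tau}(2T+1)\varepsilon$. Dividing by $\gamma^k$ proves the bound.

For the second statement, put $j=T-\tau$. Call a word $w$ *alternating* if the nonzero terms of the sequence $\gamma^iw_i$ have equal modulus and alternating signs. Let
$$U=\{0\}\cup\{\pm\gamma^m:0\le m<n\},$$
and let $\mathcal B$ consist of the alternating words in $U^j$. This set is closed under $b\mapsto b^+$. A nonzero element is determined by its support and first nonzero entry, so $|\mathcal B|\le2^{j+1}n\le2^\tau n$.

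For $b\in\mathcal B$, put $x=-\sum_{i<j}\gamma^{i+1}b_i$. The sum is alternating, so it is either zero or equal to its first nonzero term. Hence
$$w^b=(\underbrace{0,\dots,0}_{\tau-1},x,b)\tag{8}$$
is alternating and has zero return. Also, $x$ is zero or plus or minus a power of $\gamma$. If $x\notin U$, then $|x|\le\gamma^n$, and we replace $x$ by zero. No replacement occurs when $\gamma=1$.

Each word now has all its windows in $\mathcal B$, and begins with at least $\tau-1\ge j$ zeros. Lemma 3 gives an MDP of the stated size, and a reward $u$ with minimum $-1$ and maximum $1$. All $T$-step returns from $s_0$ have modulus at most $\varepsilon$, where $\varepsilon=\gamma^{\tau-1+n}$ if $\gamma<1$, and $\varepsilon=0$ if $\gamma=1$.

Fix $s\in R_t$ and a walk of length $t$ from $s_0$ to $s$, with return $J_0$. Every continuation from $s$ to the horizon has return within $\gamma^{-t}\varepsilon$ of $-\gamma^{-t}J_0$. Both $V_t(s)$ and $Q_t(s,a)$ are suprema of an expected return plus terms not involving the running reward. Replacing the reward $0$ by $u$ therefore changes each by $-\gamma^{-t}J_0$, up to that same error. By (1),
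$$d_T(0,u)\le2\gamma^{1-T}\varepsilon,$$
which gives the claim. ∎

Horizons $T\le\tau$ are covered by the example for $j=0$ in Theorem 2. Thus, over deterministic MDPs, **an error constant depending only on $\gamma$, $\tau$ and $T$ exists if and only if $T\ge2\tau$**. For $\gamma=1$, the bound $T_*\le2\tau$ is attained for every $\tau$.

**Remark 3.** The examples in Theorems 2 and 3 may have many actions, and we do not claim the same lower bounds for a fixed action set. Theorem 3 concerns the passage from policies to rewards. The number of episodes needed to estimate the policies also depends on how often states and actions are visited.

## 6 Stochastic problems

The upper bound of Theorem 2 extends to the rich action spaces of Cao et al. (2021, Corollary 2), using their idea of reducing to the transition graph.

**Corollary 3.** *Suppose that, for each $s$, the laws $\mathcal T(\cdot|s,a)$ span all vectors supported on the possible successors of $s$. If $\gamma<1$ and $R_m=\mathcal S$, then $T_*\le m+\delta(\gamma)$.*

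*Proof.* Let $T=m+\delta(\gamma)$. The deterministic MDP with the same possible transitions has the same sets $R_t$, and its access time is at most $m$. In particular $R_{T-1}=\mathcal S$, so an invisible reward is a state reward $u$.

For $s\in R_t$, consider the function $s'\mapsto W_t(s)-u(s)-\gamma W_{t+1}(s')$ on the successors of $s$. By (2), it has mean zero under every $\mathcal T(\cdot|s,a)$, so it vanishes. Hence $u$ is invisible in the deterministic MDP, and is constant by Theorem 2. ∎

For general kernels, no discount factor is safe. Randomization can do the work of the lattice in Lemma 4, because a label now only has to be matched on average.

**Theorem 4.** *For every $\gamma\in(0,1]$ and $\tau\ge2$, there is an MDP with $\tau(2\tau-1)$ states, access time $\tau$, and $T_*=2\tau$.*

*Proof.* Put $j=\tau-1$. Let $\mathcal B\subset\mathbb R^j$ consist of zero, the coordinate vectors and their negatives. Define $w^b$ by (8), with $x=-\sum_{i<j}\gamma^{i+1}b_i$ and no replacement. Take the states, labels and reward $u=\ell_0$ from the proof of Lemma 3, although the labels need no longer lie in $\mathcal B$.

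Define
$$\Lambda(p)=\sum_sp(s)\ell(s)\qquad(p\in\mathbb R^{\mathcal S}).$$
Since $w^{-b}=-w^b$, the uniform distribution lies in $\ker\Lambda$. Perturbing it within this subspace and normalizing, we obtain finitely many probability vectors which span $\ker\Lambda$.

Keep all the transitions of Lemma 3 except those from the states $(b,\tau-1)$. For $b\ne0$, send this state to $[b]$. At $(0,\tau-1)$, offer one action for each of the probability vectors just constructed.

Then $L_\tau$ contains $\ker\Lambda$ and the point masses at $[b]$ for $b\ne0$. The images of these point masses under $\Lambda$ span $\mathbb R^j$, so $L_\tau=\mathbb R^{\mathcal S}$. These states cannot be reached earlier, so the access time is $\tau$.

Under every action, (6) holds in expectation. Given a first move to $(b,1)$, the mean label at time $\tau$ is $b$. The expected rewards over $\tau+j$ steps, given that first move, therefore form the word $w^b$, which has zero return. So the nonconstant reward $u$ is invisible at horizon $2\tau-1$, and Theorem 1 gives $T_*=2\tau$. ∎

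## 7 Examples of identification horizons

**Example 1.** Take $j=1$, $\tau=3$, $\mathcal B=\{0,\pm1\}$ and $w^b=(0,-b,b,b)$ in Lemma 3. This gives a nine-state MDP which does not depend on $\gamma$. The state $[1]$ is first reached at time $3$, so $T_*\ge4$. By Corollary 1, $T_*=4$ for every rational $\gamma<1$, including $\gamma=0.618$.

The four-step returns of $u$ are $0$ and $\pm\gamma(\gamma^2+\gamma-1)$. These all vanish at $\gamma=(\sqrt5-1)/2=0.61803\ldots$, whose delay is $2$. At that discount factor, $T_*=5$.

**Example 2.** The other value in Corollary 1 also occurs. Take the transitions $A\to\{B,C\}$, $B\to C$, $C\to D$ and $D\to A$, starting at $A$. Listing the sets $R_t$ gives $\tau=7$. The state sequences of the seven-step walks are
$$ACDACDAB,\quad ACDACDAC,\quad ACDABCDA,\quad ABCDACDA,\quad ABCDABCD.$$

Let $h$ be invisible at horizon $7$. Duplicate actions must have equal rewards, so we regard $h$ as a function of the transition. The first two walks give $h(AB)=h(AC)$, and we subtract a constant to make both zero.

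Let $X$ and $Y$ be the returns of the cycles $ACDA$ and $ABCDA$. The last four walks have returns
$$(1+\gamma^3)X,\qquad X+\gamma^3Y,\qquad Y+\gamma^4X,\qquad(1+\gamma^4)Y-\gamma^7h(DA).$$
For $\gamma<1$, their equality forces $X=Y=h(DA)=0$, and then $h(CD)=h(BC)=0$. Thus $T_*=\tau$ for every $\gamma<1$.
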